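# The resolution limit of the upwind scheme in an inverse problem for the eikonal equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many parameters of a slowness function can be recovered from boundary arrival times when the eikonal equation is replaced by the first order upwind scheme with mesh size $h$. The domain is a square, the slowness is a perturbation of $1$ of size $O(h^2)$ supported in an interior square, and the sources are the grid points on four lines around that square. We show that every parameter space of dimension $L$, with $Ch^{-1}\log^4(1/h)\le L=O(h^{-2})$, contains two slowness functions at any prescribed distance below $ch^2$ whose discrete data differ by at most $\exp(-c(Lh/\log(1/h))^{1/3})$. Conversely, suppose that the source lines satisfy an aperture condition and that the perturbations have size at most $h^3$. Then on length scales above $C\sqrt h$ the discrete problem satisfies the same stability estimate as the X-ray transform. In this setting the resolution of the scheme is therefore $\sqrt h$, and the number of stably recoverable parameters is $h^{-1}$, both up to logarithms.

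**Mathematics Subject Classification** 65N21 · 65N06 · 49L25 · 35R30

## 1 Introduction

Let $\Omega=(-1,1)^2$ have boundary $\Gamma$ and outer normal $\mathbf n$, and let $a$ be a continuous, positive slowness function. The first arrival time from a source $s\in\Omega$ is the viscosity solution of

$$|\nabla u|=a\ \text{ in }\Omega\setminus\{s\},\qquad u(s)=0,\qquad \nabla u\cdot\mathbf n\ge0\ \text{ on }\Gamma. \tag{1.1}$$

Traveltime tomography seeks $a$ from the values of $u$ on $\Gamma$ for several sources. Deckelnick, Elliott and Styles [2] analyse the following discretisation. Let $h=1/N$ with $N\in\mathbb N$, let $\Omega_h=\Omega\cap h\mathbb Z^2$, and let $\Gamma_h$ consist of the grid points of $\Gamma$ other than the corners. For $s\in\Omega_h$ the function $U=U^s_a$ solves

$$U(s)=0,\qquad \sum_{y\in\mathcal N(x)}\Big[\Big(\frac{U(x)-U(y)}h\Big)^+\Big]^2=a(x)^2,\quad x\in(\Omega_h\cup\Gamma_h)\setminus\{s\}. \tag{1.2}$$

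Here $\mathcal N(x)$ consists of the four neighbours of $x$ if $x\in\Omega_h$, and of its one interior neighbour if $x\in\Gamma_h$. It is shown in [2] that (1.2) has a unique solution, whose error is $O(\sqrt h)$ for Lipschitz $a$. It is also shown that minimisers of a regularised discrete misfit converge along a subsequence to a minimiser of the continuous misfit. In that result the number $L$ of parameters describing $a$ is fixed. In the computations of [2] the slowness is piecewise linear on a second mesh of size $h_a$. The same scheme is combined with a parameter mesh of size $h_a\ge h$ in [5].

It is natural to try to let $L$ grow as $h\to0$, ideally up to the order $h^{-2}$ of the number of grid points. The linearised continuous problem suggests no obstruction. At $a=1$ it is given by the X-ray transform $X$, and $\|Xf\|_{L^2}\ge c\|f\|_{H^{-1/2}}$ for $f$ supported in $\Omega$, see [14, Sect. II.5]. By interpolation, at every length scale $H$,

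$$\|Xf\|_{L^2}\ge c\sqrt H\,\|f\|_{L^2}\qquad\text{whenever }\|f\|_{H^1}\le H^{-1}\|f\|_{L^2}. \tag{1.3}$$

We show that the scheme retains (1.3) down to $H\sim\sqrt h$, and becomes exponentially unstable just below this scale.

Fix $0<d<\sigma<1$. The perturbation $a-1$ is supported in $D=[-d,d]^2$. The source set $\Sigma_h$ consists of the points of $\Omega_h$ on the four lines $x_i=\pm h\lfloor\sigma N\rfloor$, $i=1,2$. The data are

$$F_h(a)=\big(U^s_a(r)\big)_{s\in\Sigma_h,\ r\in\Gamma_h}.$$

The paper is organised as follows. In Sect. 2 we describe the discrete solution for $a$ near $1$ and represent its variations by Markov chains. In Sect. 3 we show that, for $|a-1|\le ch^2$ and away from the grid directions, the variation of the data is exponentially close to an analytic function of the source and of the receiver. This leads to our main result, Theorem 3.3: every space of perturbations of dimension well above $h^{-1}\log^4(1/h)$ contains an $f$, of any prescribed size below $ch^2$, for which $F_h(1+f)-F_h(1-f)$ is smaller than every power of $h$. In Sect. 4 we assume $\sigma+2d<1$ and prove the discrete form of (1.3) for $H\ge C\sqrt h$. It holds for the derivative of $F_h$ at $1$, and for $F_h$ itself when $|a-1|\le h^3$. In Sect. 5 we apply both results to the singular values of the derivative and to the piecewise linear spaces of [2].

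All results are local near $a=1$, and a logarithmic gap remains between the two thresholds. We make no claim that anomalies of large amplitude are invisible.

We close the introduction with related work. The dependence of the width of eikonal sensitivity kernels on the grid has been observed numerically, recently in [9]. The scale $\sqrt h$ is analogous to the Fresnel zone limit of wave tomography [17], with $h$ in place of the wavelength. We know of no earlier proof of such a limit for an eikonal scheme. Exponential ill-conditioning of traveltime tomography in layered media is proved in [1], but there it comes from the continuous problem. That analytic smoothing causes exponential instability is the principle of Mandache [13] and of Koch, Rüland and Salo [10]. A transition between stable and unstable singular values is established for inverse scattering in [11], and mesh-dependent stability for the discrete Calderón problem is studied in [6].

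Several tools are borrowed. These are the one-sided estimate of Oleinik type for the Lax–Friedrichs scheme [16], the Markov chain interpretation of monotone schemes [3, 12, 15], Fourier weights that grow in time [7], and the use of the Borsuk–Ulam theorem for lower bounds [4].

## 2 The discrete state equation near a constant slowness

### 2.1 Notation

Constants $c,C>0$ depend only on $d$ and $\sigma$, and $N$ is always sufficiently large. We write $A\asymp B$ if $cB\le A\le CB$. Let $\mathcal X_h$ be the space of grid functions that vanish outside $D$. For grid functions and for data we put $\|f\|_h^2=h^2\sum|f|^2$. We call $a$ *admissible* if

$$a-1\in\mathcal X_h,\qquad \|a-1\|_\infty\le c_0h^2,$$

where $c_0\le1/256$ is fixed in the proof of Lemma 3.2. We also fix $0<\theta\le\min(\sigma-d,1-\sigma)/20$. If $\sigma+2d<1$, we require in addition that $\sigma+2d+2\theta\le1$.

In lemmas and proofs we multiply lengths and times by $N$. The grid is then $\mathbb Z^2$, the sets $D,\Sigma_h$ become $D_N,\Sigma$, and $a=1$ outside $D_N$. The map $F_h$ and the norms $\|\cdot\|_h$ keep their original units. Let $R=\{r\in\mathbb Z^2:|r|_\infty=N-1\}$. The value of $U$ at a boundary node exceeds the value at its neighbour in $R$ by $1$, so we regard $R$ as the set of receivers.

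By the symmetries of the lattice we may place the source at the origin and work in the quadrant $Q=\{x\in\mathbb Z^2:x_1,x_2\ge0\}$. We call $|x|_1$ the *level* of $x$ and write $\nabla_iU(x)=U(x)-U(x-e_i)$. Put

$$g(w,a)=\tfrac12\sqrt{2a^2-w^2},\qquad \Phi(\alpha,\beta,a)=\tfrac12(\alpha+\beta)+g(\beta-\alpha,a).$$

We study the recursion which starts from $U(0)=0$, adds $a(x)$ at each step along the axes, and off the axes is given by

$$U(x)=\Phi\big(U(x-e_1),U(x-e_2),a(x)\big). \tag{2.1}$$

Lemma 2.2 will identify its solution $U_a$ with that of (1.2).

### 2.2 Constant slowness

For $|w|\le1$ let $A(w)=g(w,1)+w/2$ and $B(w)=g(w,1)-w/2$. Then

$$A^2+B^2=1,\qquad A'=1+B'=\frac B{A+B}\in[0,1],\qquad -1\le A''=B''\le-\tfrac13 .$$

Off the axes set $w(x)=U_1(x-e_2)-U_1(x-e_1)$, so that $\nabla_1U_1=A(w)$ and $\nabla_2U_1=B(w)$. Set $w=1$ on the $x_1$-axis and $w=-1$ on the $x_2$-axis. Finally let

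$$p(x)=A'(w(x)),\qquad \gamma(x)=\frac1{(A+B)(w(x))}.$$

Since $A''\le-1/3$, each of $w,A,B,\gamma$ is a smooth function of $p$.

**Lemma 2.1** *For $a=1$ the recursion is well defined and $|w|\le1$. At a point $x$ of level $n\ge1$:*

(a) *$\nabla_1U_1(x)\ge1/n$ and $\nabla_2U_1(x)\ge1/n$ if $x$ is off the axes;*

(b) *$|w(x+e_i)-w(x)|\le6/n$ for $i=1,2$;*

(c) *$|p(x)-x_2/n|\le C\log(n+1)/n$.*

*Proof* Write $w_n(j)=w(n-j,j)$, extended by $1$ for $j<0$ and by $-1$ for $j>n$. Since $w(x)=\nabla_1U_1(x-e_2)-\nabla_2U_1(x-e_1)$, we have

$$w_{n+1}(j)=A(w_n(j-1))-B(w_n(j)). \tag{2.2}$$

The right hand side increases in both arguments. By induction, $w_n$ takes values in $[-1,1]$ and is nonincreasing in $j$.

Let $\Delta_n(j)=w_n(j-1)-w_n(j)$. Fix $j$ and put $\Delta_-=\Delta_n(j-1)$, $\Delta_+=\Delta_n(j)$ and $y=A'\Delta_-+(1-A')\Delta_+$, with $A'$ evaluated at $w_n(j-1)$. Taylor's formula gives

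$$\Delta_{n+1}(j)\le y-\tfrac16(\Delta_-^2+\Delta_+^2)\le y-\tfrac16y^2 .$$

Thus $M_n=\max_j\Delta_n(j)$ satisfies $M_1=2$ and $M_{n+1}\le M_n-M_n^2/6$, whence $M_n\le6/n$. With $p_n=A'(w_n)$, we can rewrite (2.2) as

$$w_{n+1}(j)=(1-\bar p)\,w_n(j)+\bar p\,w_n(j-1),\qquad \bar p\in[p_n(j-1),p_n(j)].$$

This proves (b). It also gives

$$p_{n+1}(j)=(1-\bar p)p_n(j)+\bar p\,p_n(j-1)+O(n^{-2}),\qquad p_{n+1}(j)=\bar p+O(n^{-1}).$$

Hence $t_n(j)=np_n(j)-j$ satisfies $t_{n+1}(j)=(1-\bar p)t_n(j)+\bar p\,t_n(j-1)+O(n^{-1})$ for $1\le j\le n$. As $t_n(0)=t_n(n)=0$, summation yields (c).

For (a), let $y_n=1-w(n,1)$. By (2.2), $y_1=1$ and $1\ge y_{n+1}=B(1-y_n)\ge y_n-y_n^2/2$. Therefore $y_n\ge1/n$. For $n\ge2$ and $j\ge1$, monotonicity gives $B(w_n(j))\ge B(w_n(1))=y_n\ge1/n$. The bound for $A$ follows by symmetry. □

### 2.3 Perturbations and Markov chains

Let $q:Q\setminus\{0\}\to[0,1]$ agree with $p$ on the axes, and put

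$$P_qZ(x)=(1-q(x))Z(x-e_1)+q(x)Z(x-e_2).$$

The *$q$-chain* moves from $x$ to $x-e_2$ with probability $q(x)$ and to $x-e_1$ otherwise, until it reaches the origin. For $f\in\mathcal X_h$ define $Z=Z^s$ by $Z(0)=0$ and $Z=P_pZ+\gamma f$. Equivalently,

$$Z(r)=\mathbb E\sum_k\gamma(X_k)f(X_k), \tag{2.3}$$

where $(X_k)$ is the $p$-chain started at $r$ and the sum runs over the points visited before the origin.

**Lemma 2.2** *Let $a,\tilde a$ be admissible, with $\|a-1\|_\infty,\|\tilde a-1\|_\infty\le\varepsilon\le c_0N^{-2}$. The recursion is well defined up to level $8N$ and gives the solution of (1.2) at the interior grid points. Up to that level, $W_a:=U_a-U_1$ satisfies $|W_a|\le8\varepsilon N\le1/(32N)$, and $E=U_a-U_{\tilde a}$ satisfies*

$$E=P_qE+\tilde\gamma\,(a-\tilde a),\qquad 0\le q,\tilde\gamma\le1,\qquad |q-p|+|\tilde\gamma-\gamma|\le C\varepsilon N. \tag{2.4}$$

*The derivative $T_h$ of $F_h$ at $1$ is given on $\mathcal X_h$ by $T_hf=hZ$, and*

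$$\|F_h(a)-F_h(\tilde a)-T_h(a-\tilde a)\|_\infty\le C\varepsilon h^{-2}\|a-\tilde a\|_\infty. \tag{2.5}$$

*Proof* On the convex set $|\beta-\alpha|\le a$, the three partial derivatives of $\Phi$ lie in $[0,1]$ and $\partial_\alpha\Phi+\partial_\beta\Phi=1$. By Lemma 2.1(a), $|w|\le1-1/(8N)$ off the axes.

Suppose that $|W_a|\le\varepsilon(n-1)$ at level $n-1$. Then the arguments of $\Phi$ at level $n$ satisfy $|\beta-\alpha|\le1-1/(16N)\le a$, and so $|W_a|\le\varepsilon n$ at level $n$. This proves the bound on $W_a$. The mean value theorem gives (2.4).

By Lemma 2.1(a) and the bound on $W_a$, the function $U_a$ increases strictly along every edge directed away from the source. Only neighbours of lower level therefore contribute to the sum in (1.2). Thus $U_a$, extended to each boundary node by adding $1$, solves (1.2). Uniqueness is [2, Lemma 2.3].

Finally let $f=a-\tilde a$. From (2.4) we get $|E|\le8N\|f\|_\infty$, and then

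$$E-Z=P_p(E-Z)+O(\varepsilon N^2\|f\|_\infty).$$

Summing over the levels and multiplying by $h$ proves (2.5), which also identifies the derivative. □

We shall use Freedman's inequality [8]. Let $(M_k)$ be a martingale with $M_0=0$, with increments bounded by $b$, and with conditional variances summing to at most $v$. Then

$$\mathbb P\big(\max_k|M_k|\ge\lambda\big)\le2\exp\Big(-\frac{\lambda^2}{2(v+b\lambda)}\Big). \tag{2.6}$$

**Lemma 2.3** *Let $|q-p|\le C/N$, let $r\in Q$ with $|r|_1\le8N$, and put $\nu=\min(r_1,r_2)$. Let $\lambda\ge C'\log N$ with $C'$ sufficiently large. The probability that the $q$-chain started at $r$ visits a point $x$ with $|x|_1\ge\theta N$ and $\operatorname{dist}(x,[0,r])\ge\lambda$ is at most $2\exp(-c\lambda^2/(\nu+\lambda))$.*

*Proof* Let $n_0=|r|_1$, and let $nY_n$ be the second coordinate of the chain at level $n$. The event implies that $|Y_n-Y_{n_0}|\ge\lambda/(12N)$ for some $n\ge\theta N$. Stop the chain when this first happens, or when its level falls below $\theta N$. If $\chi$ is the indicator of a downward step, then

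$$Y_{n-1}-Y_n=\frac{Y_n-q}{n-1}+\frac{q-\chi}{n-1}.$$

By Lemma 2.1(c) the first terms sum to $O(\log N/N)$. The second terms are martingale increments of size $O(1/N)$. Before stopping we have $q(1-q)\le C(\nu+\lambda)/N$, so their conditional variances sum to at most $C(\nu+\lambda)/N^2$. Now apply (2.6). □

Let $s$ be any lattice point on one of the four source lines, so that $\operatorname{dist}(s,D_N)\ge19\theta N$, and let $|r-s|_1\le8N$. Applying Lemma 2.3 with $\lambda=\theta N$ to (2.3) and (2.4), we obtain

$$|W^s_a(r)|\le e^{-cN},\quad |Z^s(r)|\le e^{-cN}\|f\|_\infty\qquad\text{if }\operatorname{dist}([s,r],D_N)\ge\theta N. \tag{2.7}$$

## 3 Instability of the discrete inverse problem

Throughout this section $m$ is an integer with

$$C_0\log N\le m\le N^{1/3}. \tag{3.1}$$

The constant $C_0$ is so large that the fixed powers of $N$ which occur can be absorbed into $e^{-cm}$ by decreasing $c$.

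### 3.1 Analytic smoothing

**Lemma 3.1** *Fix $c_1>0$, on which the constants may depend. Let $a$ be admissible and let the source be at the origin. Let $x^*\in Q$ satisfy*

$$x_1^*\ge c_1N,\qquad \nu:=x_2^*\ge c_1m^2,\qquad |x^*|_1\le6N,$$

*and suppose that $a=1$ within distance $\theta N$ of $x^*$. Put $b=x_2^*/|x^*|$. Then there are a number $u_0$ and a function $v$, holomorphic in $|\operatorname{Im}\zeta|<c\sqrt{\nu/m}$ and real on the real axis, such that*

$$|v(\zeta)|\le C,\qquad |v(\zeta)-v(\zeta-1)|\le C\sqrt\nu/N,$$

$$|U_a(x^*+ye_2)-u_0-by-v(y)|\le e^{-cm}\qquad\text{for }y\in\mathbb Z,\ |y|\le\tfrac12\sqrt\nu .$$

*Proof* We cut off $U_a$ on a column to the left of $x^*$. We then solve the scheme from these data in a space of analytic functions, and show that the cutoff is hardly felt near $x^*$. Put

$$\kappa=\frac{x_2^*}{x_1^*}\asymp\frac\nu N,\qquad p_0=\frac\kappa{1+\kappa},\qquad \tau=\lfloor N/m\rfloor,\qquad \Lambda=\sqrt\nu,\qquad \eta(x)=x_2-\kappa x_1 .$$

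The tube $\{x_1^*-\tau\le x_1\le x_1^*,\ |\eta|\le4\Lambda\}$ lies in $Q$ off the axes, and $a=1$ there. Since $\log N\le C\Lambda$, Lemmas 2.1 and 2.2 show that in this tube

$$\nabla_2U_a=b+O(\Lambda/N),\qquad \nabla_2^2U_a=O(1/N). \tag{3.2}$$

*Step 1: the cutoff.* Let $\ell$ be the affine function with gradient $x^*/|x^*|$ that agrees with $U_a$ at a point of the column $x_1=x_1^*-\tau$ with $|\eta|\le1$. Let $\chi$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. On this column define the sequence $v_0=\chi(\eta/\Lambda)(U_a-\ell)$. Writing $\nabla=\nabla_2$, we have from (3.2)

$$|\nabla^kv_0|\le C\Lambda^{2-k}/N,\qquad k=0,1,2.$$

For sequences $\varphi$ on $\mathbb Z$ and $t\ge0$ let

$$\|\varphi\|_{(t)}=\frac1{2\pi}\int_{-\pi}^\pi e^{\sqrt{\kappa t}\,|\xi|}\,|\hat\varphi(\xi)|\,d\xi .$$

These norms are submultiplicative and increase with $t$. Splitting the integral at $|\xi|=1/\Lambda$ gives $\|\varphi\|_{(0)}\le C(\Lambda^{-1/2}\|\varphi\|_{\ell^2}+\Lambda^{1/2}\|\nabla\varphi\|_{\ell^2})$. Hence

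$$\|v_0\|_{(0)}\le C\Lambda^2/N,\qquad \|\nabla v_0\|_{(0)}\le C\Lambda/N.$$

*Step 2: the analytic solution.* We seek $\tilde U=\ell+v_k$ on the columns $x_1=x_1^*-\tau+k$, $0\le k\le\tau$, such that $\nabla_1\tilde U=(1-(\nabla_2\tilde U)^2)^{1/2}$ for $k\ge1$. This means

$$v_k=P\big(v_{k-1}+G(\nabla v_k)\big),\qquad P=(1+\kappa\nabla)^{-1}, \tag{3.3}$$

where $G(z)=\sqrt{1-(b+z)^2}-\sqrt{1-b^2}+\kappa z$. As $\kappa\le C$, the function $G$ is holomorphic in a disc of fixed radius, and $|G(z)|\le C|z|^2$ there. The symbol of $P$ has modulus

$$\big(1+2\kappa(1+\kappa)(1-\cos\xi)\big)^{-1/2}\le e^{-c\kappa\xi^2},\qquad|\xi|\le\pi .$$

It follows that, for $n\ge1$,

$$\|P^n\varphi\|_{(t+n)}\le C\|\varphi\|_{(t)},\qquad \|\nabla P^n\varphi\|_{(t+n)}\le C(\kappa n)^{-1/2}\|\varphi\|_{(t)}. \tag{3.4}$$

Consider the system

$$z_k=P^k\nabla v_0+\sum_{l=1}^k\nabla P^{k-l+1}G(z_l),\qquad 1\le k\le\tau,$$

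for real sequences, with the norm $\max_k\|z_k\|_{(k)}$. Its first term has norm at most $C_1\Lambda/N$. On the ball of radius $2C_1\Lambda/N$, the sum has Lipschitz constant at most

$$C\sqrt{\tau/\kappa}\;\Lambda/N\le Cm^{-1/2}\le\tfrac12 .$$

The system therefore has a solution in this ball. Define $v_k=P(v_{k-1}+G(z_k))$. Then $\nabla v_k=z_k$, so (3.3) holds, and (3.4) gives $\|v_k\|_{(k)}\le C(\Lambda^2/N+\tau\Lambda^2/N^2)\le C$. The function

$$v(\zeta)=\frac1{2\pi}\int_{-\pi}^\pi e^{i\xi(x_2^*+\zeta)}\,\hat v_\tau(\xi)\,d\xi$$

is real on the real axis and has the two asserted bounds for $|\operatorname{Im}\zeta|\le\sqrt{\kappa\tau}\asymp\sqrt{\nu/m}$.

*Step 3: comparison.* Since $b\asymp\nu/N$ is much larger than $\Lambda/N$, both backward differences of $\tilde U$ are positive. Thus $\tilde U$ satisfies (2.1) with $a=1$. In the tube, off its left column, $E=U_a-\tilde U$ therefore satisfies $E=P_qE$ with $q\in[0,1]$ and $q=p_0+O(\Lambda/N)$. Moreover $|E|\le CN$, and $E=0$ on the left column where $|\eta|\le2\Lambda$.

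Start the $q$-chain at $x^*+ye_2$ with $|y|\le\Lambda/2$. Stop it when it reaches the left column or when $|\eta|>\Lambda$. It makes at most $C\tau$ steps. The increments of $\eta$ are bounded, have conditional mean $(1+\kappa)(p_0-q)=O(\Lambda/N)$, and have conditional variance $O(\nu/N)$. The total drift is thus $O(\Lambda/m)$. By (2.6), the probability of stopping with $|\eta|>\Lambda$ is at most

$$2\exp\Big(-\frac{c\nu}{\nu/m+\sqrt\nu}\Big)\le2e^{-cm}.$$

Hence $|E(x^*+ye_2)|\le CNe^{-cm}$, and we take $u_0=\ell(x^*)$. □

### 3.2 Dependence on the source and the receiver

For $s\in\Sigma$ and $r\in R$ put $\nu(s,r)=\min_i|r_i-s_i|$. We call the pair *near* if $\operatorname{dist}([s,r],D_N)\le2\theta N$. For a near pair the choice of $\theta$ gives

$$|r_1-s_1|>2\theta N\quad\text{if $s$ is on a vertical source line or $r$ is on a vertical side of $R$,} \tag{3.5}$$

and likewise with the coordinates exchanged.

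**Lemma 3.2** *Let $c_0$ be sufficiently small and let $a$ be admissible. Let $(s,r)$ be a near pair with $\nu=\nu(s,r)\ge m^2/2$. Let $e$ and $e'$ be unit vectors along a source line through $s$ and a side of $R$ through $r$, respectively. On the integers $|y|\le c\sqrt{\nu/m}$, each of the functions*

$$y\mapsto W_a^{s+ye}(r),\qquad y\mapsto W_a^s(r+ye')$$

*is within $e^{-cm}$ of a polynomial of degree less than $m$.*

*Proof* A holomorphic function bounded by $C$ in a disc is within $C2^{1-m}$ of its Taylor polynomial of degree $m-1$ on the concentric disc of half the radius. The assertion for the second function therefore follows from (3.5) and Lemma 3.1, applied to $a$ and to $1$.

For the first function we may assume that $s=0$, $e=e_2$ and $r\in Q$. Then $r_1>2\theta N$ and $r_2\asymp\nu$. We shall move the source into the complex plane, keeping $a$ fixed. Let

$$\mathcal T=\{x\in\mathbb Z^2:\ |x|_1>2\theta N,\ \operatorname{dist}(x,[0,r])\le\theta\nu/8\}.$$

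In $\mathcal T$ we have $x_1\ge cN$ and $x_2\asymp\nu$. By Lemma 2.1(c) also $p(1-p)\ge c\nu/N$.

Apply Lemma 3.1 with slowness $1$ at each $x\in\mathcal T$, and recall that $w=\sqrt{1-B^2}-B$ with $B=\nabla_2U_1$. We obtain functions $\omega(x,\cdot)$, holomorphic in $|\zeta|<\rho:=c\sqrt{\nu/m}$ and real on the real axis, such that

$$|\omega(x,\zeta)-w(x)|\le C\sqrt\nu/N,\qquad |\omega(x,y)-w(x-ye_2)|\le e^{-cm}\quad(y\in\mathbb Z,\ |y|<\rho). \tag{3.6}$$

Let $\Psi(w,\alpha,\beta,a)=\tfrac12(\alpha+\beta)+g(w+\beta-\alpha,a)-g(w,1)$. By (2.1), the function $W=W_a^{ye_2}$ satisfies

$$W(x)=\Psi\big(w(x-ye_2),W(x-e_1),W(x-e_2),a(x)\big),\qquad x\in\mathcal T .$$

Define $Y(x,\zeta)=0$ outside $\mathcal T$ and, level by level,

$$Y(x,\zeta)=\Psi\big(\omega(x,\zeta),Y(x-e_1,\zeta),Y(x-e_2,\zeta),a(x)\big),\qquad x\in\mathcal T .$$

We claim that $Y$ is well defined and holomorphic in $\zeta$, with $|Y|\le1/N$. The function $g$ is holomorphic in a fixed complex neighbourhood of $[-1,1]\times\{1\}$. With $z=A'(\omega)$ we thus have

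$$\Psi(\omega,\alpha,\beta,a)=(1-z)\alpha+z\beta+O(|\alpha-\beta|^2+|a-1|).$$

For $p=p(x)$ we use the inequality $|z|\le\operatorname{Re}z+|z-p|^2/(2p)$ and its counterpart for $1-z$. Together with (3.6) they give

$$|z|+|1-z|\le1+\frac{|z-p|^2}{2p(1-p)}\le1+\frac CN .$$

Let $M_n$ be the supremum of $|Y|$ at level $n$. As long as $M_{n-1}\le1/N$, we obtain

$$M_n\le(1+C/N)M_{n-1}+Cc_0N^{-2}.$$

There are at most $6N$ levels, so $M_n\le Cc_0/N$ with $C$ independent of $c_0$. We now fix $c_0$ such that $Cc_0\le1$, and the claim follows by induction.

It remains to compare $Y(\cdot,y)$ with $W_a^{ye_2}$ for an integer $|y|<\rho$. Their difference $E$ is real and bounded by $2/N$. By (3.6) and the mean value theorem,

$$E=P_qE+O(e^{-cm})\quad\text{in }\mathcal T,\qquad q(x)=p(x-ye_2)+O(1/N).$$

Here $q\in[0,1]$, because $p(1-p)\ge c\nu/N$. Extend $q$ by $p(\cdot-ye_2)$ and run the $q$-chain from $r$ until it leaves $\mathcal T$.

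If the exit point satisfies $|x|_1\le2\theta N$, then $E=0$ there, since $a=1$ within distance $19\theta N$ of the source. Otherwise the exit point has distance at least $\theta\nu/16$ from $[ye_2,r]$. By Lemma 2.3 this has probability at most $2e^{-c\nu}$. Hence $|E(r)|\le CNe^{-cm}$, and the Taylor polynomial of $Y(r,\cdot)$ has the required property. □

### 3.3 The lower bound

**Theorem 3.3** *Let $h$ be sufficiently small, let $m$ satisfy (3.1), and let $0<\varepsilon\le c_0h^2$. Let $\Sigma'\subset\Sigma_h$ be a set of $S$ sources. Let $V$ be any linear space of bounded functions that vanish outside $D$, of finite dimension*

$$L>C\min\big\{m^3h^{-1}\log(1/h),\ S\,m^{3/2}h^{-1/2}\big\}.$$

*Then there is $f\in V$ with $\|f\|_\infty=\varepsilon$ such that the solutions of (1.2) satisfy*

$$|U^s_{1+f}(r)-U^s_{1-f}(r)|\le e^{-cm}\qquad\text{for all }s\in\Sigma',\ r\in\Gamma_h .$$

*Proof* We construct fewer than $L$ linear functionals that determine $(s,r)\mapsto W^s_a(r)$ up to $e^{-cm}$, for all admissible $a$. By (2.7) we need only consider pairs with $\operatorname{dist}([s,r],D_N)<\theta N$, which we call *relevant*.

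First take the point values at all relevant pairs with $\nu<m^2$. By (3.5) there are at most $Cm^2$ of these for each source.

Next let $t=2^km^2\le2N$ with $k\ge0$, and put $\ell_t=\lfloor c'\sqrt{t/m}\rfloor$ with a small constant $c'$. Divide each source line and each side of $R$ into intervals of $\ell_t$ consecutive points, allowing one shorter interval. Retain those products $I\times J$ of a source interval and a receiver interval that contain a relevant pair with $t\le\nu<2t$.

All pairs in a retained product are near and have $\nu\ge t/2$. Let $\Pi_I$ and $\Pi_J$ be the $\ell^2$-orthogonal projections onto the polynomials of degree less than $m$ on $I$ and on $J$. If $c'$ is small, Lemma 3.2 gives

$$\|W_a-\Pi_I\Pi_JW_a\|_{\ell^2(I\times J)}\le\|(1-\Pi_I)W_a\|_{\ell^2}+\|(1-\Pi_J)W_a\|_{\ell^2}\le CNe^{-cm}. \tag{3.7}$$

We add to our functionals the at most $m^2$ coefficients of $\Pi_I\Pi_JW_a$.

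To count them, fix $I$ and a side of $R$, say a vertical one. If $t\le\theta N$, then (3.5) shows that a relevant pair with $\nu<2t$ has $|r_2-s_2|<2t$. If $t>\theta N$, the whole side has length $O(t)$. In both cases at most $Ct/\ell_t$ intervals $J$ are retained. So for each $t$ there are at most $CNt/\ell_t^2\le CNm$ products. There are $O(\log N)$ values of $t$, and hence at most $CNm^3\log N$ functionals in all.

Alternatively, use the sets $\{s\}\times J$ with $s\in\Sigma'$, and only the projection $\Pi_J$. The number of functionals is then at most

$$CS\Big(m^2+\sum_tmt/\ell_t\Big)\le CSm^{3/2}\sqrt N .$$

Choose the smaller family, which has at most $L-1$ members. Applied to $W_{1+f}$, it defines a continuous map from the sphere $\{f\in V:\|f\|_\infty=\varepsilon\}$ into $\mathbb R^{L-1}$. By the Borsuk–Ulam theorem this map takes the same value at some $f$ and $-f$. The assertion follows from (2.7) and (3.7). □

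**Remark 3.4** Let $V_h$ be such spaces, of dimension $L_h$, with $L_hh/\log^4(1/h)\to\infty$. Then $m$ can be chosen so that $m/\log(1/h)\to\infty$. Consequently, for any fixed $k,k',\alpha>0$, the estimate

$$\|a-\tilde a\|_\infty\le h^{-k}\|F_h(a)-F_h(\tilde a)\|_\infty^\alpha$$

fails for small $h$ on the ball of radius $h^{k'}$ about $1$ in $1+V_h$. With a fixed number of sources it already fails when $L_h\sqrt h/\log^{3/2}(1/h)\to\infty$.

## 4 Stability above the scale $\sqrt h$

We now show that the power $h^{-1}$ in Theorem 3.3 cannot be improved. Let $\nabla_hf$ be the vector of backward difference quotients of $f$.

**Theorem 4.1** *Suppose that $\sigma+2d<1$ and that $h$ is sufficiently small. There are $c,C_*>0$ such that, if $H\ge C_*\sqrt h$ and $f\in\mathcal X_h$ satisfies $\|\nabla_hf\|_h\le H^{-1}\|f\|_h$, then*

$$\|T_hf\|_h\ge c\sqrt H\,\|f\|_h. \tag{4.1}$$

*If moreover $f=a-\tilde a$, where $a-1$ and $\tilde a-1$ belong to $\mathcal X_h$ and are bounded in modulus by $h^3$, then*

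$$\|F_h(a)-F_h(\tilde a)\|_h\ge c\sqrt H\,\|a-\tilde a\|_h. \tag{4.2}$$

*Proof* Let $\sigma_N=\lfloor\sigma N\rfloor$ and $M=N-1+\sigma_N$. For $\kappa\in[-1,1]$ let $k$ be an integer nearest to $\kappa M$. We consider the parallel beam

$$Z_\kappa(y)=Z^s(r),\qquad s=(-\sigma_N,y),\quad r=s+(M,k),\quad y\in\mathbb Z .$$

*Step 1: the data control the beams.* We claim that

$$\int_{-1}^1\sum_y|Z_\kappa(y)|^2\,d\kappa\le\frac CN\sum_{s\in\Sigma,\,r\in R}|Z^s(r)|^2+e^{-cN}\sum|f|^2. \tag{4.3}$$

The terms with $|y|>3N$ vanish. Those with $N\le|y|\le3N$ are covered by (2.7), since $\sigma+2d+2\theta\le1$. Each $k$ corresponds to a set of $\kappa$ of measure at most $1/M$. It remains to treat $|y|<N$ and receivers $r\notin R$, which by symmetry we may take to lie above $R$.

The chain from such an $r$ reaches $R$ before $D_N$. So (2.3) and Jensen's inequality give

$$|Z^s(r)|^2\le\sum_{x\in R}\mathbb P_r(\text{the chain visits }x)\,|Z^s(x)|^2 .$$

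Place the source at the origin, and let $\mathcal G(x)$ be the sum of these probabilities over $r=(M,k)$, $0\le k\le M$. Then $\mathcal G$ vanishes outside $[0,M]^2$, and in this square

$$\mathcal G(x)=(1-p(x+e_1))\,\mathcal G(x+e_1)+p(x+e_2)\,\mathcal G(x+e_2)+\mathbf 1_{\{x_1=M\}} .$$

On the column $x_1=M$ we have $p\le1-c$, so $\mathcal G\le C$ there. For $\theta N\le x_1<M$, the two coefficients sum to at most $1+C/N$ by Lemma 2.1(b). Downward induction on the level gives $\mathcal G\le C$ for $x_1\ge\theta N$. For $0\le x_1<\theta N$ we have $Z^s(x)=0$. This proves (4.3).

*Step 2: the Fourier transform of the kernel.* Keep the source at the origin and let $\kappa\ge0$. Negative $\kappa$ are treated by reflection. Run the $p$-chain from $(M,k)$. For $\theta N\le l\le M$, let $J_l$ be the height at which it enters the column $x_1=l$, and put

$$n_l=J_l-J_{l-1},\qquad \eta_l=J_l-\kappa l .$$

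The points visited in that column are $(l,J_l-u)$ with $0\le u\le n_l$. At these points $p\le1-c$, so $n_l$ has uniformly geometric tails given $J_l$. Integrating the bound of Lemma 2.3 gives $\mathbb E|\eta_l|\le C\sqrt N$.

By Lemma 2.1(c), the values of $p$ and $\gamma$ at $(l,J_l-u)$ differ by $O((|\eta_l|+u+\log N)/N)$ from

$$p_0=\frac\kappa{1+\kappa}\qquad\text{and}\qquad\gamma_0=\frac{\sqrt{1+\kappa^2}}{1+\kappa},$$

respectively. Given $J_l$, the expected number of downward steps in the column equals the expected sum of $p$ over the $n_l+1$ visited points. Therefore

$$\mathbb E[n_l\mid J_l]=\kappa+O\big((|\eta_l|+\log N)/N\big). \tag{4.4}$$

For $|\xi|\le N^{-1/2}$ put $\varphi_l=\mathbb Ee^{i\xi\eta_l}$. It follows that

$$K_l(\xi):=\mathbb E\sum_{u=0}^{n_l}\gamma(l,J_l-u)\,e^{i\xi(J_l-u)}=\sqrt{1+\kappa^2}\,e^{i\xi\kappa l}\varphi_l+O(N^{-1/2}). \tag{4.5}$$

Since $\eta_{l-1}=\eta_l+\kappa-n_l$ and $\eta_M$ is deterministic, (4.4) also gives

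$$|\varphi_{l-1}-\varphi_l|\le C(|\xi|N^{-1/2}+\xi^2)\le C|\xi|N^{-1/2},\qquad|\varphi_M|=1. \tag{4.6}$$

*Step 3: a discrete Fourier slice estimate.* Return to the original lattice coordinates and let

$$f_l(\xi)=\sum_jf(l-\sigma_N,j)e^{-i\xi j},\qquad S_l(\kappa)=\sum_{l'\le l}f_{l'}(\xi)e^{i\xi\kappa l'} .$$

Both vanish for $l<2\theta N$, and $|S_M(\kappa)|=|\hat f(-\kappa\xi,\xi)|$. By (2.3) and translation invariance, $\hat Z_\kappa(\xi)=\sum_lf_l(\xi)K_l(\xi)$. Insert (4.5), sum by parts, and use (4.6) and the Cauchy–Schwarz inequality. This yields

$$|\hat f(-\kappa\xi,\xi)|^2\le C\Big(|\hat Z_\kappa(\xi)|^2+\xi^2\sum_{l<M}|S_l(\kappa)|^2+\sum_l|f_l(\xi)|^2\Big).$$

Parseval's identity gives $\int_{-1}^1|S_l|^2d\kappa\le2\pi|\xi|^{-1}\sum_{l'}|f_{l'}(\xi)|^2$. Integrating in $\kappa$, we find

$$\frac1{|\xi|}\int_{-|\xi|}^{|\xi|}|\hat f(\xi_1,\xi)|^2\,d\xi_1\le C\int_{-1}^1|\hat Z_\kappa(\xi)|^2\,d\kappa+C(N|\xi|+1)\sum_l|f_l(\xi)|^2 .$$

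Let $\xi_0=\pi h/H$, which is at most $N^{-1/2}$ if $C_*\ge\pi$. Integrate over $|\xi|\le\xi_0$, use (4.3), and add the same estimate with the coordinates exchanged. We obtain

$$\frac1{\xi_0}\int_{[-\xi_0,\xi_0]^2}|\hat f|^2\le\frac CN\sum_{s,r}|Z^s(r)|^2+C(N\xi_0+1)\sum|f|^2 .$$

By the hypothesis on $f$ and the inequality $|1-e^{i\xi}|\ge2|\xi|/\pi$, the square $[-\xi_0,\xi_0]^2$ carries at least three quarters of $\int|\hat f|^2$. Thus

$$\big(cHN-CH^{-1}-C\big)\sum|f|^2\le\frac CN\sum_{s,r}|Z^s(r)|^2 .$$

For large $C_*$ the bracket is at least $cHN/2$. Since $\|T_hf\|_h^2\ge h^4\sum_{s,r}|Z^s(r)|^2$, this proves (4.1).

Finally, summing the differences of $f^2$ along a grid line gives $\|f\|_\infty^2\le2(hH)^{-1}\|f\|_h^2$. By (2.5) with $\varepsilon=h^3$,

$$\|F_h(a)-F_h(\tilde a)-T_hf\|_h\le C\sqrt{h/H}\,\|f\|_h\le CC_*^{-1}\sqrt H\,\|f\|_h .$$

Increasing $C_*$ proves (4.2). □

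## 5 Consequences for the discrete control problem

### 5.1 Singular values

Let $\mu_1\ge\mu_2\ge\dots$ be the singular values of $T_h$ on $\mathcal X_h$, with respect to the norms $\|\cdot\|_h$.

**Corollary 5.1** *For sufficiently small $h$,*

$$\mu_j\le\exp\Big(-c\Big(\frac{jh}{\log(1/h)}\Big)^{1/3}\Big)\qquad\text{if }Ch^{-1}\log^4(1/h)\le j\le\dim\mathcal X_h .$$

*If $\sigma+2d<1$, then also $\mu_j\ge cj^{-1/4}$ for $1\le j\le ch^{-1}$.*

*Proof* Let $V\subset\mathcal X_h$ have dimension $j$. Take $m=\lfloor c'(jh/\log(1/h))^{1/3}\rfloor$ with $c'$ small. This satisfies (3.1) if $C$ is large. Apply Theorem 3.3 with $\Sigma'=\Sigma_h$ and $\varepsilon=e^{-cm/2}$, where $c$ is the constant in its conclusion. The resulting $f$ has $\|f\|_h\ge h\varepsilon$, and (2.5) gives $\|T_hf\|_h\le Ch^{-2}\varepsilon^2$. The max–min principle yields $\mu_j\le Ch^{-3}e^{-cm/2}$, which implies the upper bound.

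For the lower bound, use the span of the first $j$ eigenfunctions of the five-point Dirichlet Laplacian on the grid points of $D$. On this space $\|\nabla_hf\|_h\le C\sqrt j\,\|f\|_h$, so (4.1) applies with $H=cj^{-1/2}$. □

### 5.2 Piecewise linear slowness functions

As in [2], consider a uniform triangulation of $\Omega$ by right isosceles triangles of diameter $h_a$. Let $K$ be the set of continuous, piecewise linear $a$ such that $a=1$ outside $D$ and $|a-1|\le h^3$.

**Corollary 5.2** *Let $h$ be sufficiently small.*

(a) *If $\sigma+2d<1$ and $h_a\ge C\sqrt h$, then for all $a,\tilde a\in K$*

$$\|a-\tilde a\|_{L^2(\Omega)}\le Ch_a^{-1/2}\|F_h(a)-F_h(\tilde a)\|_h .$$

(b) *If $h\le h_a\le c\sqrt h/\log^2(1/h)$, then there are $a_\pm=1\pm f\in K$ with $\|f\|_\infty=h^3$ and*

$$\|F_h(a_+)-F_h(a_-)\|_\infty\le\exp\Big(-c\Big(\frac h{h_a^2\log(1/h)}\Big)^{1/3}\Big).$$

*Proof* In case (a) we have $h\ll h_a$. For $f=a-\tilde a$, both $h^2\sum|f|^2$ and $\int|f|^2$ over a triangle are then comparable to $h_a^2$ times the maximum of $|f|^2$ on that triangle. Hence $\|f\|_h\asymp\|f\|_{L^2}$ and $\|\nabla_hf\|_h\le Ch_a^{-1}\|f\|_h$, and (4.2) applies.

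In case (b) the piecewise linear functions vanishing outside $D$ form a space of dimension at least $ch_a^{-2}$. Apply Theorem 3.3 with $\varepsilon=h^3$ and $m=\lfloor c'(h/(h_a^2\log(1/h)))^{1/3}\rfloor$. □

The penalty $\frac{\delta_h}2\int_\Omega|\nabla a|^2$ used in [2] takes the same value at $a_+$ and $a_-$. For any uniformly bounded observations and any $\delta_h$, the values of the regularised discrete misfit at these two functions therefore differ by no more than a bound of the form in (b). In the present setting, stable recovery on a parameter mesh of size $h_a$ requires $h\lesssim h_a^2$ up to logarithms. This amounts to about $h_a^{-4}$ grid points for $h_a^{-2}$ unknowns.
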